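# A Short Convergence Proof for the Delayed Momentum Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The delayed momentum power method (DMPower) of Rabbani, Jain, Rajkumar and Huang estimates the second eigenvalue of a matrix by inexact deflation, and then uses the estimate to accelerate a power iteration. Its convergence theorem was derived from perturbation bounds and the theory of the noisy power method. We give a short, self-contained proof that needs neither. The inexactly deflated iterate stays exactly in the plane generated by a two-vector subspace iteration, so its analysis reduces to one scalar recurrence. We obtain the published warm-up bound and the accelerated rate, with explicit constants and fewer hypotheses. Two slips in the printed momentum phase must be corrected for the theorem to be true, as we show by example.

## 1 Introduction

The power method finds the leading eigenvector $v_1$ of a positive semidefinite (PSD) matrix $A$ by repeating $q_j=Aq_{j-1}/\|Aq_{j-1}\|$. It is slow when the gap $\Delta=\lambda_1-\lambda_2$ between the two largest eigenvalues is small. De Sa et al. (2018) showed that a momentum term improves the dependence on the gap from $1/\Delta$ to $1/\sqrt\Delta$. Their method, Power+M, needs a momentum coefficient $\beta$ near the unknown value $\lambda_2^2/4$.

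DMPower (Rabbani et al., 2022) computes such a coefficient. During a *pre-momentum phase*, a second vector $w_j$ is multiplied by $A$ deflated along the current power iterate $q_j$. The Rayleigh quotient of this vector then stands in for $\lambda_2$ during a *momentum phase*. The main theorem of that paper ("Convergence of DMPower", Section 4.1) bounds the lengths of both phases. We give a simpler proof of it.

**Dispensing with Noise Bounds.** The original proof views each deflation matrix as a noisy copy of $A-\lambda_1v_1v_1^\top$. It expands the noise, waits for it to become small, and then invokes the noisy power method theorem of Hardt and Price (2014) and the Power+M theorem.

Our starting point is that deflation subtracts a multiple of $q_j$, and that $A$ maps $q_j$ to a multiple of $q_{j+1}$. All the subtractions therefore accumulate along one direction:
$$w_j\ \propto\ A^j\big(w_0+\text{a multiple of }q_0\big).$$
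This holds from the first round, however inaccurate $q_j$ is. Only the multiple remains to be controlled.

**Theorem 1 (Informal).** *With high probability, after a warm-up whose length does not depend on $\epsilon$, DMPower reaches accuracy $\epsilon$ in $\mathcal O\big(\sqrt{\lambda_1/\Delta}\,\log\frac1\epsilon\big)$ momentum steps.*

Section 4 gives the precise statement and compares it with the printed one.

**Summary of Contributions.** (1) We replace the perturbation analysis and the noisy power method by an exact identity and two applications of a scalar inequality (Lemmas 6 and 7). No convergence theorem is quoted. (2) We cover estimates on both sides of $\lambda_2$, whereas the original step count assumes an overestimate. (3) The same proof shows that acceleration needs no gap between $\lambda_2$ and $\lambda_3$ (Corollary 3).

## 2 Related Works

**Momentum-Based Power Methods.** De Sa et al. (2018) analyze Power+M with Chebyshev polynomials. Lemma 5 is a version of their calculation, arranged to tolerate an underestimate of $\lambda_2$. Austin et al. (2024) study a different method, which updates $\beta$ from residuals. Aguié et al. (2026) analyze momentum under noise and suggest a heuristic for tuning $\beta$.

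**Block Iterations.** Three ideas that we use are classical. The first is that a rank-one deflation alters vectors only along the deflating direction, which underlies Wielandt deflation (Saad, 2011, Chapter 4). The second is to select the vector of a starting subspace that has no $v_1$ component, as in the standard analysis of subspace iteration (Saad, 2011, Chapter 5). The third is to split the spectrum at a threshold, as in gap-free analyses such as that of Musco and Musco (2015).

**Inexact Deflation.** Liao et al. (2024) bound the propagation of errors in sequential Hotelling deflation. Liao et al. (2025) treat concurrent deflation with the Davis–Kahan theorem, assuming a contractive inner solver. Both arguments are perturbative.

The only earlier proof for DMPower that we know is that of Rabbani et al. (2022). It applies a Hardt–Price guarantee for a uniformly random start to a vector that has already undergone many deflation steps, and does not bound that vector's overlap with $v_2$. This difficulty does not arise here, because our identity refers directly to $w_0$.

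## 3 Momentum via Inexact Deflation

**Problem Setup.** Let $A\in\mathbb R^{d\times d}$, $d\ge3$, be symmetric with eigenvalues
$$1\ge\lambda_1>\lambda_2>\lambda_3\ge\dots\ge\lambda_d\ge0$$
and orthonormal eigenvectors $v_1,\dots,v_d$. Put $\Delta=\lambda_1-\lambda_2$. Norms are Euclidean or spectral, and $\theta(x,v_1)\in[0,\pi/2]$ is the angle between the lines through $x$ and $v_1$. Inside $\mathcal O(\cdot)$, $\log x$ means $\max\{1,\ln x\}$.

The unit vector $q_0$ is arbitrary subject to $\theta_0:=\theta(q_0,v_1)<\pi/2$. The vector $w_0$ is uniform on the unit sphere and independent of $q_0$. As in the original analysis, probabilities refer to $w_0$.

**Algorithm 1 (DMPower).**

1. *Pre-momentum phase.* For $j=1,\dots,J$, compute
$$q_j=\frac{Aq_{j-1}}{\|Aq_{j-1}\|},\qquad \nu_j=q_j^\top Aq_j,\qquad w_j=\frac{(A-\nu_jq_jq_j^\top)w_{j-1}}{\|(A-\nu_jq_jq_j^\top)w_{j-1}\|}.$$
2. Set $\mu_J=w_J^\top Aw_J$ and $\beta=\mu_J^2/4$.
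3. *Momentum phase.* Starting from $x_{-1}=0$ and $x_0=q_J$, compute
$$x_{k+1}=Ax_k-\beta x_{k-1},\qquad k=0,\dots,K-1,\tag{1}$$
and return $x_K/\|x_K\|$.

Recurrence (1) is the Power+M update. Dividing both stored iterates by $\|x_{k+1}\|$ after each step, as De Sa et al. do, leaves the output unchanged.

## 4 Convergence Analysis

### 4.1 The Main Theorem

**Theorem 2 (Convergence of DMPower).** *Fix $\epsilon\in(0,1)$, $\rho\in(0,1/2)$ and $\tau>1$, and put $\delta=\min\{\rho,\frac1{\tau\sqrt d}\}$. Let $J\ge J_1+J_2$, where*
$$J_1=\frac{\lambda_1}{\lambda_1-\lambda_2}\left(5+\ln\Big(1+\frac{\tan^2\theta_0}{\delta}\Big)\right),\qquad J_2=\frac{6\lambda_2}{\lambda_2-\lambda_3}\ln\frac1\delta .$$
*With probability at least $1-1/\tau$, Algorithm 1 is well defined and the following hold.*

*(a) $\lambda_2-2\Delta\le\mu_J\le\lambda_2+\rho\Delta$.*

*(b) $\sin^2\theta(x_K,v_1)<\epsilon$ for every*
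$$K\ge\frac{13\lambda_1}{\sqrt{\lambda_1^2-4\beta}}\ln\frac{13}\epsilon .$$

*(c) If $\tan\theta_0\le1/\delta$, then also $|\mu_J-\lambda_2|<\rho$.*

*Remark 1:* We have $\lambda_1\le1$, $\lambda_2-\lambda_3\le1$, $1/\delta\le d\tau/\rho$ and $\lambda_1\le\sqrt{\lambda_1^2-4\beta}+2\sqrt\beta$. The required step counts are therefore
$$J=\mathcal O\Big(\frac1{\lambda_1-\lambda_2}\log\frac{\tan^2\theta_0}{\delta(\lambda_2-\lambda_3)}+\frac{\lambda_2}{\lambda_2-\lambda_3}\log\frac{d\tau}\rho\Big),\tag{2}$$
$$K=\mathcal O\Big(\Big(1+\frac{\sqrt\beta}{\sqrt{\lambda_1^2-4\beta}}\Big)\log\frac1\epsilon\Big).\tag{3}$$

*Remark 2:* Part (a) gives $\lambda_1^2-4\beta\ge\lambda_1(\lambda_1-\mu_J)\ge\lambda_1\Delta/2$, so Theorem 1 follows from part (b).

**Proof Sketch.** The complete argument is in Appendices A–C.

*Pre-momentum phase:* Let $u$ be $w_0$ minus the multiple of $q_0$ that cancels its $v_1$ component. The unnormalized deflation iterate equals $A^ju$ plus a multiple of $q_j$, and that multiple obeys a scalar recurrence (Lemma 6). The last two steps of the recurrence already make it small (Lemma 7). The coordinates of $w_J$ are then those of an ordinary power iteration, and we read off $\mu_J$.

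*Momentum phase:* We solve (1) in each eigendirection and compare the characteristic roots (Lemma 5).

### 4.2 Comparison with the Printed Statement

Bound (2) is exactly that of Rabbani et al. Our failure probability $1/\tau$ replaces their $\tau^{-\Omega(1)}+e^{-\Omega(d)}$. We need neither their condition $\rho<\sqrt{\Delta/(\lambda_2-\lambda_d)}$ nor the assumption $\mu_J\ge\lambda_2$ made in their Remark 1.

Their momentum phase is taken from De Sa et al., but two slips make the printed theorem false if it is read literally. Theorem 2 corrects both.

- **Normalization.** The printed pseudocode rescales only the newest momentum iterate. That iteration differs from Power+M and can need $\Omega(\Delta^{-1}\ln\frac1\epsilon)$ steps (Appendix D.1). We use (1).
- **The factor in $K$.** The printed factor is $\beta/\sqrt{\lambda_1^2-4\beta^2}$, while the result cited for it has $\sqrt\beta/\sqrt{\lambda_1^2-4\beta}$. Bound (3) restores the latter and adds $1$, which matters only when $\beta\ll\lambda_1^2$. Neither the printed factor nor the cited one suffices alone (Appendix D.2).

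The conclusion of their theorem is part (b), which we prove for every $q_0$. They also describe $\rho$ as the accuracy of $\mu_J$, which is part (c). For a uniformly random $q_0$, the condition in (c) holds with probability at least $1-1/\tau$ by Lemma 4. Some condition on $q_0$ is necessary for (c) (Appendix D.3).

### 4.3 Removing the Second Eigengap

**Corollary 3.** *Parts (a) and (b) of Theorem 2 also hold with $J_2=\frac{\lambda_2}{\lambda_1-\lambda_2}\ln\frac1\delta$, even if $\lambda_2=\lambda_3>0$.*

*Proof.* The proof of (a) and (b) in Appendix C uses $J_2$ and the second gap only to get $(\lambda_i/\lambda_2)^{J_2}\le\delta$ whenever $\lambda_i<\lambda_2-\Delta$. For the new $J_2$ and such $i$, we have $(\lambda_i/\lambda_2)^{J_2}\le e^{-\Delta J_2/\lambda_2}=\delta$. ∎

## 5 Conclusion

Deflating by a running power iterate produces errors that all lie along that iterate. Keeping track of this direction reduces the analysis of DMPower to a scalar recurrence and an expansion in eigenvectors. We have worked in exact arithmetic with a fixed matrix, and have not treated the streaming variant DMStream.

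## Appendix A. Preliminaries

Replacing $A$ by $A/\lambda_1$ divides $\mu_J$ and the eigenvalues by $\lambda_1$. It does not change $q_j$, $w_j$, the output or the step counts. Since $\lambda_1\le1$, Theorem 2 for $A/\lambda_1$ implies Theorem 2 for $A$. **From now on $\lambda_1=1$**, and we write $t=\tan\theta_0$.

**Lemma 4 (Random start).** *If $w$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and $\|a\|\ge1$, then $\Pr\big[|a^\top w|<\frac1{\tau\sqrt d}\big]\le1/\tau$.*

*Proof.* This is standard. We may assume $\|a\|=1$. The density of $a^\top w$ at $\xi\in(-1,1)$ is
$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-\xi^2)^{(d-3)/2}\le\sqrt{\frac d{2\pi}},$$
because $\Gamma(x+\frac12)^2\le\Gamma(x)\Gamma(x+1)=x\Gamma(x)^2$. So the probability is at most $\sqrt{2/\pi}/\tau$. ∎

**Lemma 5 (Momentum).** *Suppose $0\le\mu<1$ and $1-\mu\le3\Delta$. Put $\beta=\mu^2/4$ and $s=\sqrt{1-\mu^2}$. Then the iterates (1) satisfy*
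$$\tan\theta(x_K,v_1)\le20\,e^{-sK/25}\tan\theta(x_0,v_1).$$

*Proof.* Solving the recurrence gives $x_K=p_K(A)x_0$, where
$$p_K(\lambda)=\sum_{i=0}^Kr_+^ir_-^{K-i},\qquad r_\pm=\frac{\lambda\pm\sqrt{\lambda^2-\mu^2}}2 .$$
Let $0\le\lambda\le\lambda_2$. If $\lambda\le\mu$, then $|r_\pm|=\mu/2\le1/2$. Otherwise $s^2=(1-\mu)(1+\mu)\le3(1-\lambda^2)$, so $\lambda^2-\mu^2=s^2-(1-\lambda^2)\le\frac23s^2\le(0.82s)^2$. In both cases
$$|p_K(\lambda)|\le(K+1)\Big(\frac{1+0.82s}2\Big)^K.$$
At $\lambda=1$ the roots are $(1\pm s)/2$, and
$$p_K(1)=\frac{r_+^{K+1}-r_-^{K+1}}s=\frac{K+1}s\int_{(1-s)/2}^{(1+s)/2}r^K\,dr\ge\frac{K+1}{20}\Big(\frac{1+0.9s}2\Big)^K,$$
where we kept only the top twentieth of the interval. Since $\frac{1+0.82s}{1+0.9s}\le1-\frac s{25}$, we get $|p_K(\lambda_i)|\le20e^{-sK/25}p_K(1)$ for all $i\ge2$. ∎

## Appendix B. An Exact Formula for Inexact Deflation

Define
$$y=\frac{q_0}{v_1^\top q_0}=v_1+h,\qquad u=w_0-(v_1^\top w_0)\,y .$$
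Both $h$ and $u$ are orthogonal to $v_1$, with $\|h\|=t$ and $\|u\|\le1+t$. The unnormalized deflation iterates and their $v_1$ coordinates are
$$z_0=w_0,\qquad z_j=(A-\nu_jq_jq_j^\top)z_{j-1},\qquad c_j=v_1^\top z_j .$$
If $z_J\ne0$, then $w_1,\dots,w_J$ are well defined and $w_J=z_J/\|z_J\|$.

**Lemma 6.** *For $j\ge0$ we have $z_j=A^j(u+c_jy)$ and $|c_j|\le1$. For $j\ge1$,*
$$|c_j|\le t\lambda_2^{j-1}\|A^ju\|+t^2\lambda_2^{2j-1}|c_{j-1}|.\tag{4}$$

*Proof.* The vector $z_j-Az_{j-1}$ is a multiple of $q_j$, hence of $A^jy$. By induction, $z_j=A^j(u+cy)$ for some scalar $c$, and the $v_1$ coordinate shows that $c=c_j$.

Both $A$ and $\nu_jq_jq_j^\top$ lie between $0$ and $I$ in the PSD order, so their difference has norm at most $1$. Thus $|c_j|\le\|z_j\|\le1$.

Let $m_k=y^\top A^ky=1+h^\top A^kh$. These moments are nonincreasing, and $1\le m_k\le1+t^2\lambda_2^k$. In terms of them,
$$\nu_jq_jq_j^\top=\gamma_j(A^jy)(A^jy)^\top,\qquad\gamma_j=\frac{m_{2j+1}}{m_{2j}^2}\le1 .$$
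Taking the $v_1$ coordinate in the definition of $z_j$ gives
$$c_j=c_{j-1}-\gamma_j\,y^\top A^{2j-1}(u+c_{j-1}y)=(1-\gamma_jm_{2j-1})\,c_{j-1}-\gamma_j(A^{j-1}h)^\top A^ju .$$
The last term is at most $t\lambda_2^{j-1}\|A^ju\|$ in absolute value. By Cauchy–Schwarz, $m_{2j}^2\le m_{2j-1}m_{2j+1}$. Hence $0\le\gamma_jm_{2j-1}-1\le m_{2j-1}-1\le t^2\lambda_2^{2j-1}$, and (4) follows. ∎

**Lemma 7.** *Suppose $J\ge2$, $0<\delta\le1$, $|v_2^\top u|\ge\delta$ and $16t^2\lambda_2^{J-2}\le\delta$. Then $z_J\ne0$ and $(v_1^\top w_J)^2\le\delta$. Moreover,*
$$v_i^\top w_J=b_i\Big(\frac{\lambda_i}{\lambda_2}\Big)^J\quad(i\ge2)\qquad\text{for a vector } b \text{ with }\ \|b\|\le\frac{4(1+t)}\delta .$$

*Proof.* Put $\omega=t\lambda_2^{J-2}$ and $N=\|A^Ju\|$. The hypotheses give
$$\omega\le\frac{\sqrt\delta}4\le\frac14,\qquad N\ge\delta\lambda_2^J\ge16t^2\lambda_2^{2J-2}.$$
Also $\|A^{J-1}u\|\le(1+t)\lambda_2^{J-1}\le1+\omega$. Starting from $|c_{J-2}|\le1$, apply (4) twice:
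$$|c_{J-1}|\le\omega(1+\omega)+\omega^2\le2\omega,\qquad|c_J|\le\omega N+\frac N{16}\cdot2\omega\le2\omega N .$$
The part of $z_J$ orthogonal to $v_1$ is $A^J(u+c_Jh)$, and $\|A^Jh\|\le\omega$. Therefore
$$\|z_J\|\ge N-2\omega^2N\ge N/2\ge\delta\lambda_2^J/2>0 .$$
It follows that $|v_1^\top w_J|=|c_J|/\|z_J\|\le4\omega\le\sqrt\delta$. Finally, take $b_i=\lambda_2^J\,v_i^\top(u+c_Jh)/\|z_J\|$ and use $\|u+c_Jh\|\le1+2t$. ∎

## Appendix C. Proof of Theorem 2

We have $v_2^\top u=a^\top w_0$, where $a=v_2-(v_2^\top y)v_1$ has norm at least $1$. By Lemma 4, $|v_2^\top u|\ge\delta$ with probability at least $1-1/\tau$. We assume this event, and the rest of the proof is deterministic.

*Pre-momentum phase:* By definition, $J\ge J_1\ge5/\Delta\ge5$ and $e^{-\Delta J_1}=e^{-5}/(1+t^2/\delta)$. Since $\lambda_2^{J-2}\le e^2e^{-\Delta J_1}$ and $1+t\le2(1+t^2/\delta)$, we obtain
$$16t^2\lambda_2^{J-2}\le\delta,\qquad4(1+t)e^{-\Delta J_1}\le1 .\tag{5}$$
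In particular, Lemma 7 applies. The definition of $J_2$ gives $(\lambda_i/\lambda_2)^{J_2}\le\delta^6\le\delta$ for $i\ge3$.

Write $g_i=\lambda_2-\lambda_i$ and expand the Rayleigh quotient:
$$\mu_J-\lambda_2=\Delta\,(v_1^\top w_J)^2-\sum_{i\ge3}g_i\,(v_i^\top w_J)^2.\tag{6}$$
The first term is at most $\delta\Delta\le\rho\Delta$, which is the upper bound in (a).

In the sum, the indices with $g_i\le\Delta$ contribute at most $\Delta$, since $w_J$ is a unit vector. For $g_i>\Delta$, we use $\lambda_i/\lambda_2\le e^{-g_i}$ and the fact that $ge^{-2gJ_1}$ decreases for $g\ge1/(2J_1)$:
$$g_i\Big(\frac{\lambda_i}{\lambda_2}\Big)^{2J}\le g_ie^{-2g_iJ_1}\delta^2\le\Delta e^{-2\Delta J_1}\delta^2 .$$
By Lemma 7 and (5), these indices contribute at most $\Delta e^{-2\Delta J_1}\delta^2\|b\|^2\le\Delta$. This proves (a).

If $t\le1/\delta$, then $\|b\|\le8/\delta^2$. As $\delta<1/2$, the whole sum in (6) is at most $\delta^{12}\|b\|^2\le64\delta^8<\delta\le\rho$. The first term is at most $\rho\Delta<\rho$. This proves (c).

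*Momentum phase:* Since $A$ is PSD, part (a) gives $0\le\mu_J<1$ and $1-\mu_J\le3\Delta$. So Lemma 5 applies, with $s=\sqrt{1-4\beta}$. By (5), $\tan^2\theta(q_J,v_1)=\|A^Jh\|^2\le t^2\lambda_2^{2J}\le1/32$. For $K\ge\frac{13}s\ln\frac{13}\epsilon$ we conclude that
$$\sin^2\theta(x_K,v_1)\le\frac{400}{32}e^{-2sK/25}\le\frac{12.5}{13}\epsilon<\epsilon .$$
This proves (b). ∎

## Appendix D. Counterexamples to the Literal Statement

These examples justify Section 4.2 and play no part in the proof. In the first two, $q_0=(v_1+v_2)/\sqrt2$, $J$ is fixed and $\epsilon\to0$. The momentum iterates then lie in the span of $v_1$ and $v_2$, and $0\le\beta\le1/4$ whatever $w_0$ is.

### D.1 Normalizing Only the Newest Iterate

Let $\Delta\le1/8$, and replace (1) by $x_{k+1}=(Ax_k-\beta x_{k-1})/n_k$, where $n_k=\|Ax_k-\beta x_{k-1}\|$. Let $\sigma_k$ and $\sigma_k'$ be the $v_1$ and $v_2$ coordinates of $n_kx_{k+1}$, divided by the corresponding coordinates of $x_k$. Then $\sigma_0=1$, $\sigma_0'=1-\Delta$, and
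$$\sigma_{k+1}=1-\frac{\beta n_k}{\sigma_k},\qquad\sigma'_{k+1}=1-\Delta-\frac{\beta n_k}{\sigma_k'} .$$
We claim that $\sigma_k\ge3/4$ and $0\le\sigma_k-\sigma_k'\le2\Delta$ for all $k$. If this holds at $k$, then $\sigma_k'\ge1/2$, and $n_k\le\sigma_k$ because $x_k$ is a unit vector. Hence $\sigma_{k+1}\ge3/4$ and
$$\sigma_{k+1}-\sigma'_{k+1}=\Delta+\frac{\beta n_k(\sigma_k-\sigma_k')}{\sigma_k\sigma_k'}\in[\Delta,2\Delta].$$
Each step thus multiplies $\tan\theta(x_k,v_1)$ by $\sigma_k'/\sigma_k\ge1-8\Delta/3$. So $\Omega(\Delta^{-1}\ln\frac1\epsilon)$ steps are needed.

### D.2 The Factor in $K$

Return to (1), with $\beta<1/4$, and write $r(\lambda)=|r_+|$ in the notation of Lemma 5. The identity $p_{K+1}-r_-p_K=r_+^{K+1}$ gives $|p_K(\lambda_2)|+|p_{K+1}(\lambda_2)|\ge r(\lambda_2)^{K+1}$, while $p_K(1)\le(K+1)r(1)^K$. The error therefore stays below $\epsilon$ only after
$$\Omega\left(\frac{\ln(1/\epsilon)}{\ln\big(r(1)/r(\lambda_2)\big)}\right)$$
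steps.

We have $r(1)\ge1/2$ and $r(1)-r(\lambda_2)\le(\Delta+\sqrt{2\Delta})/2$. For small $\Delta$, the count is thus $\Omega(\Delta^{-1/2}\ln\frac1\epsilon)$. The printed factor $\beta/\sqrt{1-4\beta^2}$ is always below $1$, so it cannot be correct.

We also have $r(1)\le1$ and $r(\lambda_2)\ge\sqrt\beta$, so the count is $\Omega(\ln\frac1\epsilon/\ln\frac1\beta)$. This is not $\mathcal O(\sqrt\beta\log\frac1\epsilon)$ as $\beta\to0$, so the $1$ in (3) cannot be deleted. By Theorem 2(a), arbitrarily small positive $\beta$ occur when $\lambda_2$ and $\rho$ are small and $\lambda_d>0$.

### D.3 Accuracy of $\mu_J$ from a Poor Start

Fix $C\ge1$ and put $g=1/(16C)$. Take $d=3$, eigenvalues $1,\frac12,\frac12-g$, tolerance $\rho=g/3$ and $y=v_1+tv_3$. Let $t\to\infty$, with $J=\lceil C(J_1+J_2)\rceil=4C\ln t+\mathcal O(1)$. Lemma 6 gives $|c_J|\le t(1+2t)2^{1-2J}\to0$ and
$$\frac{v_3^\top z_J}{v_2^\top z_J}=(1-2g)^J\,\frac{v_3^\top w_0+(c_J-c_0)t}{v_2^\top w_0}.$$
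Since $(1-2g)^{4C}\ge1/2$, we have $t(1-2g)^J\to\infty$. Almost surely $c_0\ne0$, and then $v_2^\top w_J\to0$.

On the event $|v_2^\top w_0|\ge\delta$, which has probability at least $1-1/\tau$, Lemma 7 gives $(v_1^\top w_J)^2\le\rho$. Hence $\limsup\mu_J\le\lambda_3+\rho=\lambda_2-2\rho$. Lengthening the warm-up by a constant factor therefore cannot make part (c) true for every $q_0$.
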